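\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\w}{\omega}
\newcommand{\vb}{\vec{b}}
\newcommand{\vf}{\vec{f}}
\newcommand{\vm}{\vec{m}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\wtE}{\widetilde{E}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\mfK}{\mathfrak{K}}

\begin{document}

\title{A Short Proof of the Optimal Key Rate of\\ Secure Linear Network Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secure network code mixes the message with a random key so that any $r$
channels reveal nothing about it. Guang, Lu and Fu showed that, for scalar
linear codes over a sufficiently large field, with the key written in the
fewest possible field symbols, the optimal key rate is $r$ at every feasible
positive information rate. Their lower bound averages over wiretap sets and
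applies Han's inequality. In this letter, we give a shorter proof in the same
model. Once all message symbols but one are set to zero, some $r+1$ channels
determine the remaining symbol, and the bound follows from the chain rule for
entropy. The same argument applies when $i\leq r$ symbols may leak. The optimal
key rate is then $r-i$, provided that the information rate exceeds $i$.
\end{abstract}

\begin{IEEEkeywords}
Secure network coding, key rate, perfect security, imperfect security, secret
sharing
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{oding} at intermediate nodes lets a source multicast at the
rate $C_{\min}$, the smallest minimum cut capacity between the source and a
sink \cite{ACLY}. Li \textit{et al.} \cite{LYC} attained this rate with a
linear network code (LNC), and Jaggi \textit{et al.} \cite{Jaggi} showed how to
find such a code efficiently.

Cai and Yeung \cite{CY} added an eavesdropper who reads any $r$ channels and
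must learn nothing about the message. Over a large field, their secure linear
network code (SLNC) carries $C_{\min}-r$ message symbols with $r$ random key
symbols, and they proved that no smaller key suffices at that rate. El Rouayheb
\textit{et al.} \cite{ESS} related the construction to the wiretap channel of
type II, and Cheng and Yeung \cite{ChY} studied arbitrary collections of
wiretap sets.

Guang, Lu and Fu \cite{GLF} asked whether an SLNC can use a smaller key when it
carries only $\w<C_{\min}-r$ message symbols. They proved that it cannot, even
if the size of the key alphabet need not be a power of the field size. Later
work on variable-rate codes relies on this theorem \cite{GYF}. The lower bound
in \cite{GLF} adapts the argument of \cite{CY}. It selects a spanning set of
channels in a cut, derives an identity for each $r$-subset of them, sums the
identities, and estimates the sum by Han's inequality \cite{Han}. Another route
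is implicit in Stinson's work on ideal ramp schemes. After the same selection
of channels, one can count the possible observations by a bijection lemma and
an induction on Hamming distance \cite[Lemma 5.2, Theorem 5.3]{Stinson}. Both
routes handle all $\w$ message symbols together.

In this letter, we discard all message symbols but one \emph{before} selecting
the channels. Then $r+1$ channels suffice for decoding while any $r$ of them
reveal nothing, and one line of entropy calculation finishes the proof. No
averaging over wiretap sets, Han's inequality or structure theory of ramp
schemes is required. The argument also yields the imperfect security version,
whose proof is omitted in \cite{GLF}.

Our contribution is this reduction, which we have not seen used for the lower
bound. The ingredients are known. Fixing input symbols appears in the
achievability proof of \cite{GLF}, and selecting channels by rank appears in
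its converse. The final calculation is the classical one for threshold secret
sharing: a share that completes a qualified set has at least the entropy of the
secret \cite{KGH,CDGV}, and adding these inequalities bounds the dealer's
randomness \cite{BDV}. For achievability we use the construction of \cite{CY}
in dimension $\w+r$, as in \cite{GYF}, and include its proof. Beyond basic
linear algebra and properties of entropy, the only result we quote is the
existence of ordinary multicast LNCs.

\section{Main Results}

Consider a finite directed acyclic network $G=(V,E)$ with source $s$ and a
nonempty set $T$ of sinks. Each channel carries one element of $\Fq$, and
parallel channels are permitted. Write $\In(v)$ for the set of channels
entering a node $v$. For a sink $t$ this set is a cut, so
$|\In(t)|\geq C_{\min}$. All entropies are taken to base $q$.

\begin{defn}
An $n$-dimensional LNC assigns a column vector $\vf_e\in\Fq^n$, its
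\emph{kernel}, to each $e\in E$. The kernel of a channel leaving a node
$v\neq s$ must be a linear combination of the kernels of the channels in
$\In(v)$. On the input row vector $X$, channel $e$ carries $Y_e=X\vf_e$. The
code is \emph{decodable} if the kernels entering each sink span $\Fq^n$.
\end{defn}

We use the security model of \cite{GLF}. The message $M=(M_1,\ldots,M_\w)$ is
uniform on $\Fq^\w$, where $\w\geq1$ is the \emph{information rate}. The key
$K$ is independent of $M$ and uniform on a finite set $\mfK$ of any size. Its
\emph{rate} $r_K=H(K)=\log_q|\mfK|$ need not be an integer. As in the converse
proof of \cite{GLF}, $\mfK$ is identified, by an arbitrary injection, with a
subset of $\Fq^k$, where $k=\lceil r_K\rceil$. For $A\subseteq E$, put
$Y_A=(Y_e:e\in A)$.

\begin{defn}
An SLNC with information rate $\w$ and \emph{security-level} $r$ is an
$(\w+k)$-dimensional LNC with input $[M\ K]$ such that every sink recovers $M$
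without error, and $I(M;Y_A)=0$ whenever $|A|\leq r$.\footnote{Additional
constant inputs, as used in \cite{GLF}, only add a known constant to each $Y_e$
and can be ignored.} The least key rate of such a code is denoted by $r_K^*$.
\end{defn}

Achievability needs a large enough field. For a given LNC, let $\wtE_r$ be the
collection of sets of $r$ channels with linearly independent kernels. We use
the following condition.
\begin{quote}
$(\mathrm{F}_n)$: There is a decodable $n$-dimensional LNC over $\Fq$ with
$|\wtE_r|\leq q$.
\end{quote}
A decodable $n$-dimensional LNC exists whenever $n\leq C_{\min}$ and $q>|T|$
\cite{Jaggi}. Hence $(\mathrm{F}_n)$ holds for all $n\leq C_{\min}$ if
$q>\max\{|T|,\binom{|E|}{r}\}$. The field requirement of the construction in
\cite{GLF} is $(\mathrm{F}_{C_{\min}})$. It implies $(\mathrm{F}_n)$ for every
smaller $n$, since deleting the last coordinate of all kernels preserves both
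decodability and every linear dependence.

\subsection{Perfect Security Case}

The following is \cite[Theorem 1]{GLF}, with the field requirement made
explicit and the boundary case $\w+r=C_{\min}$ included.

\begin{thm}\label{thm:perfect}
Let $\w\geq1$ and $r\geq0$ be integers with $\w+r\leq C_{\min}$. Over any
finite field, every SLNC with information rate $\w$ and security-level $r$ has
$r_K\geq r$. If $(\mathrm{F}_{\w+r})$ holds, then $r_K^*=r$.
\end{thm}

\begin{IEEEproof}
We begin with achievability. Put $n=\w+r$.

\noindent\textbf{Construction} (Cai and Yeung \cite{CY}):
\begin{enumerate}
\item Take an LNC as in $(\mathrm{F}_n)$, and let $L_A$ be the span of
$\{\vf_e:e\in A\}$.
\item For $j=1,\ldots,\w$, pick $\vb_j\in\Fq^n$ outside all the subspaces
\[
L_A+\langle\vb_1,\ldots,\vb_{j-1}\rangle,\qquad A\in\wtE_r.
\]
There are at most $q$ of them, each of dimension less than $n$. They cover at
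most $1+q(q^{n-1}-1)<q^n$ vectors, so the choice is possible.
\item Let $Q$ be an invertible matrix whose first columns are
$\vb_1,\ldots,\vb_\w$. With $K$ uniform on $\Fq^r$, send $X=[M\ K]Q^{-1}$
through the LNC. This is an LNC with input $[M\ K]$ and kernels $Q^{-1}\vf_e$.
\end{enumerate}

Every sink recovers $X$, and hence $[M\ K]$. The vector $X$ is uniform, with
$M_j=X\vb_j$ and $Y_e=X\vf_e$. For $A\in\wtE_r$, the vectors
$\vb_1,\ldots,\vb_\w$ and $\vf_e$, $e\in A$, form a basis. Thus $(M,Y_A)$ is
uniform on $\Fq^n$, and $I(M;Y_A)=0$. Since the kernels span $\Fq^n$, any set
$B$ of at most $r$ channels has $L_B\subseteq L_A$ for some $A\in\wtE_r$. Then
$Y_B$ is a function of $Y_A$, so $I(M;Y_B)=0$ as well. The key rate $r$ is
therefore achievable.

\medskip
\noindent\textbf{Lower bound:}
Take any SLNC with information rate $\w$ and security-level $r$. We may assume
$r_K\leq r$, so that $k\leq r$.

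Run the code with $M_2,\ldots,M_\w$ replaced by zeros, so that channel $e$
carries
\[
Z_e=[M_1\ 0\ \cdots\ 0\ K]\,\vf_e.
\]
The sinks still recover $M_1$, because they decode every message correctly. Any
$r$ of the $Z_e$ are jointly independent of $M_1$, because security means that
the distribution of $[\vm\ K]\,[\vf_e:e\in A]$ is the same for all
$\vm\in\Fq^\w$ when $|A|\leq r$.

The $Z_e$ are linear forms in only $1+k\leq r+1$ variables. Fix a sink. It has
at least $r+1$ incoming channels, so we can choose $r+1$ of them whose forms
span the forms on all its incoming channels. Their symbols $Z_0,\ldots,Z_r$
determine everything the sink receives, and hence determine $M_1$.

Let $Z_{-j}$ be the list of these symbols with $Z_j$ removed. Then
\begin{equation}\label{eq:main}
1+H(K)\;\geq\;H(Z_0,\ldots,Z_r)\;\geq\;\sum_{j=0}^{r}H(Z_j|Z_{-j})
\;\geq\;\sum_{j=0}^{r}H(M_1|Z_{-j})\;=\;r+1.
\end{equation}
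The first step holds because the $Z_j$ are functions of $(M_1,K)$. The second
is the chain rule, with further conditioning in each term. The third holds
because $Z_j$ and $Z_{-j}$ together determine $M_1$. The last holds because
$Z_{-j}$ is independent of $M_1$. Thus $r_K=H(K)\geq r$.
\end{IEEEproof}

\begin{rem}
The proof shows why the information rate plays no role. Every SLNC contains an
SLNC of information rate one with the same key. When $r_K\leq r$, the latter
contains an $(r+1)$-out-of-$(r+1)$ secret sharing scheme for one field symbol,
and \eqref{eq:main} says that such a scheme consumes $r$ random symbols.
\end{rem}

\begin{rem}
The dimension count uses two conventions of \cite{GLF}: linearity over $\Fq$,
and $k=\lceil r_K\rceil$. The theorem fails without either one. Let $q=4$,
write field elements as pairs of bits, and let $\kappa$ be an independent
uniform bit. On three parallel channels, send $\kappa$, $m_1+\kappa$ and
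$m_2+\kappa$ for the message $(m_1,m_2)$. This code is not
$\mathbb{F}_4$-linear, and has $\w=r=1$ and $r_K=1/2$. Next, let $N=(n_1,n_2)$
be an independent uniform field element, and write the key redundantly as
$K=(N,\kappa,n_1+\kappa,n_2+\kappa)\in\mathbb{F}_4^4$. On four parallel
channels, send $M+N$ and the last three coordinates of $K$. These three
coordinates determine $N$, but each alone is independent of $N$. The encoding
is thus linear in $[M\ K]$, with $\w=1$, $r=2$ and $r_K=3/2$.
\end{rem}

\subsection{Imperfect Security Case}

Fix an integer $i$ with $0\leq i\leq r$. A code has
\emph{imperfect-security-level} $i$ if it meets the definition of an SLNC with
the security condition weakened to $I(M;Y_A)\leq i$ for all $|A|\leq r$. We now
write $r_K^*$ for the least key rate of such a code. When $\w\leq i$, the
condition is automatic and no key is needed. For $i<r$, the formula
$r_K^*=r-i$ of \cite[Section II-B]{GLF} therefore requires $\w>i$, a hypothesis
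not stated there.

\begin{thm}\label{thm:imperfect}
Let $0\leq i\leq r$ and $\w>i$ be integers with $\w+r-i\leq C_{\min}$. Over any
finite field, every code with information rate $\w$ and
imperfect-security-level $i$ has $r_K\geq r-i$. If $(\mathrm{F}_{\w+r-i})$
holds, then $r_K^*=r-i$.
\end{thm}

\begin{IEEEproof}
For achievability, take the code constructed above for information rate $\w-i$
and security-level $r$. As its $r$ key symbols, use the last $i$ symbols of $M$
and $r-i$ fresh uniform symbols (cf.\ \cite{CY}). The sinks recover the whole
input, and hence $M$. For $|A|\leq r$, the first $\w-i$ symbols of $M$ are
independent of $Y_A$, so the chain rule gives
$I(M;Y_A)\leq H(M_{\w-i+1},\ldots,M_\w)=i$.

For the lower bound, assume $r_K\leq r-i$, so that $k\leq r-i$. Write
$M=[M'\ M'']$, where $M'$ consists of the first $i+1$ symbols, and put
$Z_e=[M'\ \vec{0}\ K]\vf_e$. The sinks recover $M'$ from these symbols. The
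difference $Y_e-Z_e$ is a function of $M''$, which is independent of $(M',K)$.
Hence, for $|A|\leq r$,
\[
I(M';Z_A)=I(M';Y_A|M'')\leq I(M;Y_A)\leq i,
\]
and so $H(M'|Z_A)\geq1$. The $Z_e$ are linear forms in $i+1+k\leq r+1$
variables, and $C_{\min}\geq r+1$. As before, the symbols $Z_0,\ldots,Z_r$ on
some $r+1$ channels entering a sink determine $M'$. The steps of
\eqref{eq:main} now give
\[
i+1+H(K)\;\geq\;H(Z_0,\ldots,Z_r)\;\geq\;\sum_{j=0}^{r}H(M'|Z_{-j})\;\geq\;r+1,
\]
that is, $r_K\geq r-i$.
\end{IEEEproof}

\section{Conclusion}

We have reproved the theorem of Guang, Lu and Fu in its original linear model,
including non-integer key rates and with no larger field. The lower bound
reduces to a single message symbol, where it follows from a dimension count and
the chain rule. Keeping $i+1$ message symbols instead of one settles the
imperfect security case for all feasible information rates above $i$.

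\begin{thebibliography}{99}

\bibitem{ACLY}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information
flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1204--1216, 2000.

\bibitem{LYC}
S.-Y.~R. Li, R.~W. Yeung, and N.~Cai, ``Linear network coding,'' \emph{IEEE
Trans. Inf. Theory}, vol.~49, no.~2, pp.~371--381, 2003.

\bibitem{Jaggi}
S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and
L.~M. G.~M. Tolhuizen, ``Polynomial time algorithms for multicast network code
construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6,
pp.~1973--1982, 2005.

\bibitem{CY}
N.~Cai and R.~W. Yeung, ``Secure network coding on a wiretap network,''
\emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, pp.~424--435, 2011.

\bibitem{ESS}
S.~El~Rouayheb, E.~Soljanin, and A.~Sprintson, ``Secure network coding for
wiretap networks of type II,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3,
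pp.~1361--1371, 2012.

\bibitem{ChY}
F.~Cheng and R.~W. Yeung, ``Performance bounds on a wiretap network with
arbitrary wiretap sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6,
pp.~3345--3358, 2014.

\bibitem{GLF}
X.~Guang, J.~Lu, and F.-W. Fu, ``On the optimality of secure network coding,''
\emph{IEEE Commun. Lett.}, vol.~19, no.~7, pp.~1165--1168, 2015;
arXiv:1505.01390.

\bibitem{GYF}
X.~Guang, R.~W. Yeung, and F.-W. Fu, ``Local-encoding-preserving secure network
coding---Part I: Fixed security level,'' arXiv:1811.02388, 2018.

\bibitem{Han}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric
correlations,'' \emph{Inf. Control}, vol.~36, pp.~133--156, 1978.

\bibitem{Stinson}
D.~R. Stinson, ``Optimal ramp schemes and related combinatorial objects,''
arXiv:1705.06247, 2017.

\bibitem{KGH}
E.~D. Karnin, J.~W. Greene, and M.~E. Hellman, ``On secret sharing systems,''
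\emph{IEEE Trans. Inf. Theory}, vol.~29, no.~1, pp.~35--41, 1983.

\bibitem{CDGV}
R.~M. Capocelli, A.~De~Santis, L.~Gargano, and U.~Vaccaro, ``On the size of
shares for secret sharing schemes,'' \emph{J. Cryptology}, vol.~6,
pp.~157--167, 1993.

\bibitem{BDV}
C.~Blundo, A.~De~Santis, and U.~Vaccaro, ``Randomness in distribution
protocols,'' \emph{Inf. Comput.}, vol.~131, pp.~111--139, 1996.

\end{thebibliography}

\end{document}
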